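\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}

\title{A short proof of the gradient error bound for\\ convex neural network entropy closures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the error bound of Schotth\"ofer, Xiao, Frank and Hauck for convex neural networks trained in Sobolev norm. Their result confines the gradient at an unseen point to a simplex determined by $d+1$ surrounding training points and estimates the diameter of that simplex. We use the weighted slacks of the defining inequalities as coordinates. Their sum is constant, so the set of feasible gradients becomes a multiple of the standard simplex, and its faces, vertices and edge lengths can be read off. As a by-product, the bound improves by a factor $1/\sqrt2$, which is the best dimension-independent factor in the edge estimate, and it extends to networks with nonzero training error.
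\end{abstract}

\section{Introduction}
Moment methods replace a kinetic equation by a system for finitely many velocity averages. The minimal entropy closure makes this system hyperbolic and entropy dissipating~\cite{Levermore}, at the price of one optimization problem per grid cell and time step. A learned convex approximation of the entropy avoids this cost. Since the solver uses the gradient of the approximation, one needs to control that gradient away from the training data.

Several works address such approximations. The authors of~\cite{Porteous} fit the entropy with convex splines and neural networks. Schotth\"ofer, Xiao, Frank and Hauck~\cite{SXFH,SXFHicml} combine input convex networks~\cite{Amos} with Sobolev training~\cite{Czarnecki} and derive a local bound for the gradient error. The resulting sampling strategy is adapted to regularized closures in~\cite{SLFH}. In~\cite{Zhou}, the error in the function values is bounded under the additional assumption of Lipschitz gradients.

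The main theoretical result of~\cite{SXFH} has two parts. Theorem~1 there identifies the set of feasible gradients as a bounded polyhedron with $d+1$ faces, and Theorem~2 estimates the distances between its vertices. Most of the work lies in the first part. Its proof constructs candidate vertices $v_i$, shows by a chain of identities and a contradiction that all products $(v_j-v_i)\cdot x_i$ with the training points $x_i$ share one sign, and determines this sign by a second contradiction, concerning the orientation of the faces. We are not aware of a later simplification.

Our aim is to obtain both parts from a single change of coordinates, with no analysis of signs or orientations. The tools are classical. The slack map of a polyhedron is standard in linear optimization, see e.g.~\cite{Kaibel}. The positive linear dependence that supplies our weights belongs to the theory of positive bases~\cite{Davis} and also appears in the sign computation of~\cite{SXFH}. The geometry is a variant of the familiar fact that the polar of a simplex is a simplex. We assume no result from these sources: the proof needs only that gradients of convex functions are monotone and that an injective affine map between spaces of equal finite dimension is onto.

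Section~\ref{sec_setting} describes the setting. Section~\ref{sec_gap} contains the complete proof of both theorems. Section~\ref{sec_refine} adds two refinements, on which that proof does not depend.

\section{Convex networks and training data}\label{sec_setting}
\subsection{The set of feasible gradients}
Let $f^*$ and $\mathcal N_\theta$ be differentiable convex functions on a convex domain in $\R^d$. In the application, $f^*$ is the entropy as a function of the normalized moments, $\nabla f^*$ is the vector of Lagrange multipliers, and $\mathcal N_\theta$ is the network. Let $x_0,\dots,x_d$ be training points at which the gradients agree,
\begin{align}\label{eq_trained}
 g_k:=\nabla f^*(x_k)=\nabla\mathcal N_\theta(x_k),\qquad k=0,\dots,d.
\end{align}
We consider a point $x^*$ in the interior of $\mathcal C=\conv\{x_0,\dots,x_d\}$ and translate it to the origin. These are the assumptions of~\cite{SXFH}, and they are in force throughout.

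Having an interior point, $\mathcal C$ is a $d$-simplex, and its vertices $x_k$ are nonzero. With $n_k=x_k/\norm{x_k}_2$, the set of feasible gradients and its bounding hyperplanes are
\begin{align}
 A&=\{v\in\R^d:\ n_k\cdot v\le n_k\cdot g_k,\ k=0,\dots,d\},\label{eq_A}\\
 F_k&=\{v\in\R^d:\ n_k\cdot v= n_k\cdot g_k\}.
\end{align}
Every differentiable convex function $f$ satisfies $(\nabla f(x_k)-\nabla f(0))\cdot x_k\ge0$. Hence
\begin{align}\label{eq_member}
 \nabla f^*(0)\in A,\qquad \nabla\mathcal N_\theta(0)\in A.
\end{align}

\subsection{Weights of the training points}
Since the origin is interior to $\mathcal C$, the vectors $n_k$ span $\R^d$ and the barycentric coordinates of the origin are positive. Multiplying the $k$th coordinate by $\norm{x_k}_2$ and normalizing gives weights with
\begin{align}\label{eq_weights}
 a_k>0,\qquad \sum_{k=0}^d a_k=1,\qquad \sum_{k=0}^d a_kn_k=0.
\end{align}
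We set $\sigma=\sum_k a_k\,n_k\cdot g_k$.

\section{The generalization gap in slack coordinates}\label{sec_gap}
We first determine the shape of $A$.

\begin{theorem}[cf.\ {\cite[Theorem 1]{SXFH}}]\label{thm_shape}
For each $i$, the intersection $\bigcap_{k\ne i}F_k$ is a single point $v_i$, and $A=\conv\{v_0,\dots,v_d\}$. Moreover, $\sigma\ge0$. If $\sigma>0$, then $A$ is a $d$-simplex with vertices $v_i$ and the $d+1$ facets $A\cap F_k$. If $\sigma=0$, then $A$ is a point.
\end{theorem}
\begin{proof}
Define $s=(s_0,\dots,s_d)$ by
\begin{align}\label{eq_slack}
 s_k(v)=a_k\,n_k\cdot(g_k-v).
\end{align}
By Eq.~\eqref{eq_weights}, the affine map $s$ sends $\R^d$ into the $d$-dimensional hyperplane $H=\{t\in\R^{d+1}:\sum_k t_k=\sigma\}$. It is injective because the $n_k$ span $\R^d$, so it is an affine bijection onto $H$. By definition it carries $F_k$ to $\{t\in H:t_k=0\}$ and $A$ to $\{t\in H:t\ge0\}$. As $A$ is nonempty by Eq.~\eqref{eq_member}, we have $\sigma\ge0$. In terms of the standard basis $e_0,\dots,e_d$, therefore,
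\begin{align}
 s\Big(\bigcap_{k\ne i}F_k\Big)=\{\sigma e_i\},\qquad s(A)=\conv\{\sigma e_0,\dots,\sigma e_d\}.
\end{align}
The last set is the standard simplex, whose facets are given by $t_k=0$, scaled by $\sigma$. Applying $s^{-1}$ gives all assertions.
\end{proof}

The same coordinates give the size of $A$. Let $X_i$ be the $d\times d$ matrix with rows $n_k^T$, $k\ne i$, and let $b_i$ be the vector with entries $n_k\cdot g_k$, $k\ne i$. Write $\one=[1,\dots,1]^T\in\R^d$ and
\begin{align}
 C_{x^*}=\max_{k,l}\norm{g_k-g_l}_2.
\end{align}
As in the proof of~\cite[Theorem 2]{SXFH}, $\norm{X_i^{-1}}$ is the operator norm from $(\R^d,\norm{\cdot}_\infty)$ to $(\R^d,\norm{\cdot}_2)$.

\begin{theorem}[cf.\ {\cite[Theorem 2]{SXFH}}]\label{thm_size}
Each $X_i$ is invertible, $X_iv_i=b_i$, and
\begin{align}\label{eq_edge}
 v_i-v_j=\sigma\left(X_i^{-1}-X_j^{-1}\right)\one .
\end{align}
Furthermore,
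\begin{align}\label{eq_bound}
 \norm{v_i-v_j}_2\le\left(\norm{X_i^{-1}}+\norm{X_j^{-1}}\right)C_{x^*}.
\end{align}
\end{theorem}
\begin{proof}
The square system $X_iv=b_i$ has the solution set $\bigcap_{k\ne i}F_k=\{v_i\}$, so $X_i$ is invertible. The point $p=s^{-1}(\sigma a_0,\dots,\sigma a_d)$ satisfies $n_k\cdot(g_k-p)=\sigma$ for all $k$. Thus $X_i(v_i-p)=\sigma\one$ for all $i$, which gives Eq.~\eqref{eq_edge}. Equation~\eqref{eq_bound} follows from $\norm{\one}_\infty=1$ and
\[
 0\le\sigma=\sum_k s_k(g_0)\le\sum_k a_k\norm{g_k-g_0}_2\le C_{x^*}.\qedhere
\]
\end{proof}

The difference of two points of $A$ is a convex combination of the vectors $v_i-v_j$. Together with Eq.~\eqref{eq_member}, this yields the bound of~\cite{SXFH} for the generalization gap,
\begin{align}\label{eq_gap}
 \norm{\nabla f^*(x^*)-\nabla\mathcal N_\theta(x^*)}_2\le\diam(A)\le\max_{i\ne j}\left(\norm{X_i^{-1}}+\norm{X_j^{-1}}\right)C_{x^*},
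\end{align}
and the proof of their result is complete.

We comment on the case $\sigma=0$, which is not singled out in~\cite{SXFH}. It occurs exactly when $f^*$ is affine on $\mathcal C$. Indeed, $\sigma$ is the sum of the nonnegative numbers $s_k(\nabla f^*(0))$, and these vanish if $f^*$ is affine on $\mathcal C$. Conversely, if they vanish, then the inequalities
\[
 \nabla f^*(0)\cdot x_k\le f^*(x_k)-f^*(0)\le g_k\cdot x_k
\]
are equalities. So $f^*$ agrees with its tangent plane at the origin at every $x_k$, and by convexity on all of $\mathcal C$. In this case the vertices coincide and the gradient error is zero. In every other case, in particular for a strictly convex entropy, $A$ has $d+1$ distinct facets.

\section{Refinements of the error bound}\label{sec_refine}
\subsection{The optimal constant}
By Eq.~\eqref{eq_edge}, the gradients influence the size of $A$ only through $\sigma$. The slacks add up to $\sigma$ at every point, and evaluating them at a better point than $g_0$ improves the estimate. The variance computation used for this is the usual one from proofs of Jung's theorem~\cite{Jung}.

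\begin{theorem}\label{thm_constant}
We have $\sigma\le C_{x^*}/\sqrt2$, so Eqs.~\eqref{eq_bound} and~\eqref{eq_gap} remain true with an extra factor $1/\sqrt2$ on the right. In Eq.~\eqref{eq_bound}, no smaller factor is valid in all dimensions.
\end{theorem}
\begin{proof}
\textbf{1.} We prove the estimate. With $\bar g=\sum_k a_kg_k$, we have $\sigma=\sum_k s_k(\bar g)\le\sum_k a_k\norm{g_k-\bar g}_2$. The Cauchy--Schwarz inequality gives
\begin{align}
 \sigma^2\le\sum_k a_k\norm{g_k-\bar g}_2^2=\frac12\sum_{k,l}a_ka_l\norm{g_k-g_l}_2^2\le\frac12C_{x^*}^2.
\end{align}
\textbf{2.} We prove optimality. For $d\ge2$, let the unit vectors $u_1,\dots,u_d\in\R^{d-1}$ form a regular simplex. Their sum is zero and their mutual distance is $\sqrt{2d/(d-1)}$. For $0<\delta<1$ and $c=\sqrt{1-\delta^2}$, take $f^*(x)=\norm{x}_2^2/2$ and
\begin{align}
 x_0=(cu_1,\delta),\qquad x_1=(cu_1,-\delta),\qquad x_k=(u_k,0),\quad k=2,\dots,d.
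\end{align}
These unit vectors span $\R^d$ and satisfy $x_0+x_1+2c\sum_{k\ge2}x_k=0$, so the origin is interior to their convex hull. Here $g_k=n_k=x_k$ and $b_i=\one$. The solutions of $X_0v=z$ and $X_1v=z$ are $(y,-t)$ and $(y,t)$ respectively, where
\begin{align}
 u_k\cdot y=z_k\quad(k\ge2),\qquad t=\frac1\delta\Big(z_1+c\sum_{k\ge2}z_k\Big).
\end{align}
The vector $y$ does not depend on $\delta$. As $\delta\to0$, it follows that $\delta\norm{X_0^{-1}}=\delta\norm{X_1^{-1}}\to d$ and $\delta\norm{v_0-v_1}_2\to2d$, while $C_{x^*}\to\sqrt{2d/(d-1)}$. For $(i,j)=(0,1)$, the ratio of the two sides of Eq.~\eqref{eq_bound} thus tends to $\sqrt{(d-1)/(2d)}$, which approaches $1/\sqrt2$ as $d\to\infty$.
\end{proof}

\subsection{Nonzero training error}
Suppose that the network only achieves $\norm{\nabla\mathcal N_\theta(x_k)-g_k}_2\le\varepsilon$ in place of Eq.~\eqref{eq_trained}. By monotonicity, $\nabla f^*(0)$ and $\nabla\mathcal N_\theta(0)$ both lie in the set obtained from Eq.~\eqref{eq_A} by replacing $g_k$ with $g_k+\varepsilon n_k$. This replacement keeps the matrices $X_i$ and turns $\sigma$ into $\sigma+\varepsilon$. The proofs of Theorem~\ref{thm_shape} and Eq.~\eqref{eq_edge} use nothing about the $g_k$ except that $A$ is nonempty, so they apply to the enlarged set. With Theorem~\ref{thm_constant} we obtain
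\begin{align}
 \norm{\nabla f^*(x^*)-\nabla\mathcal N_\theta(x^*)}_2\le\max_{i\ne j}\left(\norm{X_i^{-1}}+\norm{X_j^{-1}}\right)\left(\frac{C_{x^*}}{\sqrt2}+\varepsilon\right).
\end{align}

\section{Summary and Conclusion}
We have reproved the gradient error bound of~\cite{SXFH} from one observation: the weighted slacks of the monotonicity inequalities have a constant sum $\sigma$. This identifies the set of feasible gradients with the standard simplex scaled by $\sigma$. The directions of the training points fix the shape of the set and $\sigma$ fixes its size, so the original bound, its improved constant and its extension to inexact training all reduce to estimates of this one number.

\end{document}
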